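# Linear convergence of the (1,λ)-ES with one self-adaptive step-size per coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global linear convergence is proven for Schwefel's $(1,\lambda)$-ES, in which every coordinate has its own step-size, adapted only by log-normal mutation and selection. On separable convex quadratic functions, a population size independent of the dimension suffices when the learning rates are small. The rate is then explicit and does not depend on the conditioning. On all smooth strongly convex functions, the variant without a common mutation factor converges linearly for every learning rate when the population is large. Both results hold from every initial state. For the latter variant, we also show that convergence in $L^2$ and a dimension-independent rate at fixed population size are impossible on every function.

**Key-words:** evolution strategies, self-adaptation, individual step-sizes, supermartingales, rate of convergence

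## 1 Introduction

In the Evolution Strategies (ES) of Schwefel [19], an individual carries one step-size per coordinate. These step-sizes are mutated at random and inherited with the point that they produced. No rule says whether they should grow or shrink: selection alone is expected to find the scale of each variable. The mechanism was observed to be unreliable in small populations, and this motivated the derandomized strategies [17] from which CMA-ES descends.

Auger, Le Bris and Schoenauer [4] used supermartingales to study a non-isotropic $(1,\lambda)$-ES whose step-sizes are supplied by the partial derivatives of the fitness. They modelled it on Schwefel's scheme, and named the self-adaptive algorithm as their next goal.

The later theory of log-normal self-adaptation concerns a *single* step-size. Beyer [6] analyzes it through approximations, and Hansen [12] on linear functions. Auger [2] proves log-linear behaviour on the one-dimensional sphere, the sign of the rate being evaluated numerically. Her Markov chain method has been extended to several other ES [3, 20, 8, 9]. To our knowledge, convergence with $d\ge2$ log-normally self-adapted step-sizes has not been proven on any function.

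The difficulty is that selection only sees the coordinates that currently influence the fitness. The other log-step-sizes perform random walks, and their coordinates can freeze far from the optimum. A small learning rate does not remove this effect, because the drift and the variance of a log-step-size are both proportional to its square.

The present article proves linear convergence in spite of this effect. The main tool is a potential that weights the coordinates by the rank of their step-size. It decreases when the leading step-sizes shrink, and also when a frozen coordinate becomes visible to selection and its step-size catches up.

Section 2 describes the algorithm. Section 3.1 treats separable quadratic functions, Section 3.2 treats strongly convex functions, and Section 3.3 gives limits valid for every function. Section 4 compares the results with earlier work.

## 2 Notations and algorithm

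Let $f:\mathbb R^d\to\mathbb R$ be the function to minimize. The state is $(X^n,\sigma^n)\in\mathbb R^d\times(0,\infty)^d$, and the initial state is deterministic. For $1\le i\le\lambda$ and $1\le k\le d$, set

$$
\sigma_k^{n,i}=\sigma_k^n\exp(\tau_0\xi_0^{n,i}+\tau\xi_k^{n,i}),\qquad X_k^{n,i}=X_k^n+\sigma_k^{n,i}N_k^{n,i},\tag{1}
$$

where all the $\xi$'s and $N$'s are independent standard normal variables. The next state is the pair $(X^{n,i},\sigma^{n,i})$ with the smallest $f(X^{n,i})$, ties being broken by the index. We call it the *winner*.

The learning rates are $\tau>0$ and $\tau_0\ge0$, and we put $q=\tau_0^2/\tau^2$. The algorithm is invariant under increasing transformations of $f$, under translations, and under a simultaneous diagonal rescaling of $X$ and $\sigma$.

For one generation started at $(x,\sigma)$, we use the following notations.

- $s_k=\ln\sigma_k$ and $s^*=\max_ks_k$.
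- $(\xi,N)$ are the variables of the winner, $(x',\sigma')$ is the next state, and $\Delta=x'-x$.
- $\delta W$ is the increment of a function $W$ of the state.
- $\Omega=\max_{i,k}e^{\tau_0\xi_0^i+\tau\xi_k^i}|N_k^i|$.
- $\mathbf p_k=\mathbf e_k+q\mathbf 1$, where $(\mathbf e_k)$ is the canonical basis and $\mathbf 1=(1,\dots,1)$.

The law of $(\xi,N)$ has density at most $\lambda$ with respect to the standard Gaussian law. Its moments and tails are therefore controlled uniformly in the state and in $f$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $g_k=\mathbb E N_k^2-1$. For every measurable $f$,*

$$\mathbb E\,\delta s=\tau^2\sum_kg_k\mathbf p_k.\tag{2}$$

*If $\tau_0=0$, then, with $C$ depending only on $\tau$,*

$$\mathbb E(\sigma_k'\mid\Delta)\le e^{-\tau^2/4}\sigma_k+C|\Delta_k|,\qquad \mathbb E(\sigma_k'^2\mid\Delta)\ge\sigma_k^2.\tag{3}$$

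*Proof.* The index of the winner is a function of the $\lambda$ steps. Given these steps, $\xi$ thus has density proportional to

$$\exp\Big(-\tfrac12|\xi|^2-\sum_kt_k-\tfrac12\sum_k\Delta_k^2\sigma_k^{-2}e^{-2t_k}\Big),\qquad t_k=\tau_0\xi_0+\tau\xi_k .$$

The logarithmic derivatives of this density have mean zero. Hence $\mathbb E\xi_k=\tau g_k$ and $\mathbb E\xi_0=\tau_0\sum_kg_k$, which is (2).

Let $\tau_0=0$ and $u=|\Delta_k|/\sigma_k$. The conditional law of $\xi_k$ is $\mathcal N(-\tau,1)$ reweighted by $\exp(-u^2e^{-2\tau\xi_k}/2)$. This weight is increasing, and $e^{2\tau\xi_k}$ has mean $1$ under $\mathcal N(-\tau,1)$. This gives the second inequality.

The conditional mean of $e^{\tau\xi_k}$ is continuous in $u$ and equals $e^{-\tau^2/2}$ at $u=0$. For $u\ge1$ it is at most $Cu$. Indeed, the weight lies in $[e^{-1/2},1]$ on $\{e^{\tau\xi_k}>u\}$, and the overshoot of a Gaussian variable decreases stochastically with the level. The first inequality follows. □

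## 3 Convergence results

### 3.1 The sphere function and separable quadratic functions

**Theorem 1.** *There is an absolute constant $\lambda_0$ with the following property. For all $\lambda\ge\lambda_0$, $d\ge1$ and $q\ge0$, there is $\tau_c(\lambda,d,q)>0$ such that, if $0<\tau\le\tau_c$ and $\tau_0^2=q\tau^2$, then*

$$\limsup_{n\to\infty}\frac1n\ln\big(|X^n-x^*|+|\sigma^n|\big)\le-\frac{\tau^2}{d+\ln\lambda}-\frac{\tau_0^2}{1+\ln\lambda}\quad\text{almost surely,}$$

*for every function $f(x)=\sum_kc_k(x_k-x_k^*)^2$ with all $c_k>0$ and every initial state.*

By invariance we take $f(x)=|x|^2/2$. In this section, constants may depend on $\lambda,d,q$ unless they are called absolute. They never depend on $\tau$ or on the state, and $o(1)$ refers to $\tau\to0$, uniformly in the state. We set

$$\rho=\frac1{d+\ln\lambda}+\frac q{1+\ln\lambda}.$$

We shall construct a function of the state whose drift is at most $-\rho\tau^2$ everywhere. The construction relies on Lemmas 2 to 5, which are proven first.

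#### 3.1.1 Selection with fixed step-sizes

Put

$$z_k=x_k/\sigma_k,\qquad a_k=\sigma_kx_k,\qquad\beta_k=\sigma_k^2,\qquad\omega_k=\beta_k/|\sigma|^2 .$$

A step with coordinates $\sigma_kN_k$ changes $f$ by $Q(N)=\sum_k(a_kN_k+\frac12\beta_kN_k^2)$. Selection therefore depends on the state only through $(\hat a,\hat\beta)=(a,\beta)/(|a|+|\sigma|^2)$. This pair lies in the compact set

$$\mathcal K=\Big\{|\hat a|+\sum_k\hat\beta_k=1,\ \hat\beta\ge0\Big\}.$$

Let $\bar m_k$, $\bar g_k$, $b$ and $P$ be the expectations of $N_k$, $N_k^2-1$, $\sum_k\beta_kN_k^2$ and $Q(N)$ for the winner when $\tau=\tau_0=0$. Thus $P=\sum_ka_k\bar m_k+b/2$.

**Lemma 2.** *Let $\lambda\ge3$.*

*(i) The functions $\bar m_k$ and $\bar g_k$ are continuous on $\mathcal K$. Moreover $\mathbb EN_k=\bar m_k+o(1)$, $g_k=\bar g_k+o(1)$ and $\mathbb E\,\xi\xi^T=\mathrm{Id}+o(1)$.*

*(ii) We have $x_k\mathbb E\Delta_k\le0$ and $a_k\bar m_k\le0$. If $\hat a_k=0$, then $\bar m_k=0$.*

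*(iii) On the face $\hat\beta_k=0$, either $\bar m_k=\bar g_k=0$, or $\bar m_k\ne0$ and $\bar g_k>0$. The first case occurs exactly when $\hat a_k=0$.*

*Proof.* Ties have probability zero at every point of $\mathcal K$. By dominated convergence, the expectations in (i) are jointly continuous in $(\hat a,\hat\beta,\tau)$. This proves (i).

Of two offspring that differ only by the sign of $N_k$, the one that moves $x_k$ towards $0$ wins whenever the other would. If $\hat a_k=0$, they have the same fitness. This proves (ii).

In (iii), $N_k$ plays no role if $\hat a_k=0$. Otherwise the normalized $Q$ has a smooth density $\pi$. Let $G$ be its survival function. The winner has density $w(Q)$ with respect to the Gaussian law, where $w=\lambda G^{\lambda-1}$. Integrations by parts give $\bar m_k=\hat a_k\int w'\pi\neq0$ and

$$\bar g_k=\hat a_k^2\int w''\pi=\tfrac12\hat a_k^2\lambda(\lambda-1)(\lambda-2)\int G^{\lambda-3}\pi^3>0.\qquad\square$$

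The next lemma determines the sign of the convergence rate, uniformly in the dimension. Define

$$L(\theta)=\sum_k\ln(1+\theta\beta_k),\qquad A(\theta)=\theta L'(\theta)=\sum_k\frac{\theta\beta_k}{1+\theta\beta_k},\qquad\Lambda=\frac{\ln\lambda}{16}.$$

Let $\theta_*=\theta_*(s)$ solve $L(\theta_*)=2\ln\lambda$. Then $2\ln\lambda\le\theta_*|\sigma|^2\le\lambda^2$. Note also that $A\ge1-e^{-L}$.

**Lemma 3.** *There is an absolute constant $\lambda_0\ge3$ such that, for $\lambda\ge\lambda_0$, in every dimension and at every state,*

$$\sum_k\bar g_k+\Lambda\Big(\frac b{|\sigma|^2}-\sum_k\omega_k^2\Big)+\frac{25}{16}\theta_*P\le-4.\tag{4}$$

*Proof.* All constants in this proof are absolute. The distribution function $H$ of $Q$ under the Gaussian law is log-concave, because $Q$ is convex [18].

Condition on the second smallest value $r$ of $Q$ among the offspring. The winner is then a standard Gaussian vector conditioned on $\{Q\le r\}$, and $p=H(r)$ has law $\mathrm{Beta}(2,\lambda-1)$. Let $g_r,b_r,P_r$ be the conditional means of $|N|^2-d$, $\sum_k\beta_kN_k^2$ and $Q$. Put $\theta=H'(r)/H(r)$, which is almost surely positive, and write $A=A(\theta)$ and $A_*=A(\theta_*)$.

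*Step 1: conditional moments.* Under the Gaussian law tilted by $e^{-tQ}$, the variables $z_k+N_k$ are independent and Gaussian, with means $z_k/(1+t\beta_k)$ and variances $1/(1+t\beta_k)$. Inverting these Laplace transforms in $t$ gives

$$\mathbb E_r(z_k+N_k)=z_kI_k,\qquad\mathbb E_r(z_k+N_k)^2=I_k+z_k^2I_k',$$

where, with $J(y)=H(r-y)/H(r)$,

$$I_k=\int_0^\infty J(\beta_ky)e^{-y}dy,\qquad I_k'=\int_0^\infty yJ(\beta_ky)e^{-y}dy .$$

Log-concavity yields $J(y+y')\le J(y)J(y')$ and $J(y)\le e^{-\theta y}$. Hence $I_k'\le I_k^2$, and the conditional variance $v_k$ of $N_k$ satisfies

$$v_k\le I_k\le\frac1{1+\theta\beta_k}.$$

The conditional law has relative entropy $\ln(1/p)$ with respect to the Gaussian law. Its differential entropy is at most $\frac12\sum_k\ln(2\pi ev_k)$. Therefore

$$g_r\le G:=2\ln(1/p)-L(\theta).\tag{5}$$

Let $P_\theta$ be the mean of $Q$ under the tilt $t=\theta$, and let $\mu_k=z_k\theta\beta_k/(1+\theta\beta_k)$. From $2P_r=\sum_k\beta_k(v_k+z_k^2I_k^2-z_k^2)$ and $b_r=\sum_k\beta_k(v_k+z_k^2(1-I_k)^2)$ we obtain

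$$\theta P_r\le\theta P_\theta\le A/2-|\mu|^2,\qquad\theta(b_r+2P_r)\le2A.\tag{6}$$

*Step 2: a lower bound on $|\mu|$.* Let $Z$ be the Gaussian mean of $e^{-\theta Q}$. The function $y\mapsto\theta H(y)e^{-\theta y}/Z$ is the density of the sum of the tilted $Q$ and an independent exponential variable of rate $\theta$. It is log-concave, with mode $r$, mean $P_\theta+1/\theta$ and variance $W/\theta^2$, where $W\le1+A/2+|\mu|^2$.

We use two classical facts. The mode of a unimodal law is within $\sqrt3$ standard deviations of its mean [14]. The maximum of a density with variance $v$ is at least $1/\sqrt{12v}$. They give

$$\ln(1/p)\le-\ln Z-\theta P_\theta+\sqrt{3W}+\tfrac12\ln(12W).$$

The quantity $-\ln Z-\theta P_\theta$ is the relative entropy of the tilted Gaussian law, namely $\frac12(|\mu|^2-A+L(\theta))$. Hence $G\le\frac98|\mu|^2-\frac78A+C$. Together with (6), this gives

$$G+\tfrac32\theta P_r\le C-A/8.\tag{7}$$

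*Step 3: replacing $\theta$ by $\theta_*$.* Let $t=\theta_*/\theta$. By (5), (6) and (7),

$$\Xi:=g_r+\tfrac{25}{16}\theta_*P_r+\tfrac1{32}(\theta_*b_r+A_*)\le(1-t)G+Ct-\frac{tA}{16}+\frac{A_*}{32}.$$

Moreover $G=L(\theta_*)-L(\theta)-2\ln(\lambda p)$. There are three cases.

- Suppose $t\le1$. Then $A\ge A_*$ and $L(\theta)-L(\theta_*)\ge A_*\ln(1/t)$. Since $(1-t)\ln(1/t)+t/16\ge1/32$, we get $\Xi\le C+2\ln_+(1/(\lambda p))$.
- Suppose $t>1$ and $p\le\lambda^{-1/2}$. Then $tA\ge A_*$, so $\Xi\le C+(t-1)(C-G)$. This is at most $C$ if $G\ge C$. If $G<C$ and $\ln\lambda\ge C+1$, then $L(\theta)\ge1$, so $A\ge1/2$. It follows that $\frac12\ln t\le L(\theta_*)-L(\theta)\le C+2\ln(\lambda p)$. As $-G\le2\ln(\lambda p)$, we get $\Xi\le C'(1+\lambda p)^5$.
- Suppose $p>\lambda^{-1/2}$. This has probability at most $\lambda e^{-(\lambda-1)/\sqrt\lambda}$. Here (5), (6) and $\theta_*|\sigma|^2\le\lambda^2$ give $\Xi\le2\lambda^2$.

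The density of $\lambda p$ at $u$ is at most $u$, and its fifth moment is at most $720$. Thus $\mathbb E\,\Xi\le C_0$ for all large $\lambda$, with $C_0$ absolute.

*Step 4: conclusion.* Put $l=2\ln\lambda$. Since $\theta_*\beta_k\ge l\omega_k$, we have $\theta_*b/32\ge\Lambda b/|\sigma|^2$. Jensen's inequality gives $A_*\ge l/(1+l\sum_k\omega_k^2)$, so $A_*+l\sum_k\omega_k^2\ge2\sqrt l-1$. The left side of (4) is therefore at most $C_0-(2\sqrt l-1)/32$, which tends to $-\infty$ with $\lambda$. □

#### 3.1.2 The leading step-sizes

We now show that a corrected version of $s^*$ decreases, unless selection is acting on a coordinate that is very many steps away from its optimum.

**Lemma 4.** *Let $\lambda\ge\lambda_0$. There are constants $C,K_1$ and, for each small $\tau$, a function $\Phi$ of the state such that $|\Phi-s^*|\le C$, $|\delta\Phi|\le C\tau(|\xi|+|N|)$ and*

$$\mathbb E\,\delta\Phi\le\tau^2\Big(-3\rho+K_1\sum_{k:\,|z_k|>\tau^{-3/2}}|\bar m_k|+o(1)\Big).\tag{8}$$

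*Proof.* We use two parameters $\gamma\in(0,1]$ and $K\ge1$. The constants in Steps 1 and 2 do not depend on them.

*Step 1: a smooth maximum.* Define

$$u=\sum_k\omega_k^{\gamma/2}\in[1,d],\qquad F(s)=\ln|\sigma|+\frac{1-\Lambda q}\gamma\ln(u+\Lambda),\qquad\varpi=\frac{1+qu}{u+\Lambda}\ge\rho .$$

The derivatives of $F$ are bounded, and $F(s+t\mathbf 1)=F(s)+t$. By (2), Lemma 2(i) and Taylor's formula, $\mathbb E\,\delta F=\tau^2(\mathcal LF+o(1))$, where

$$\mathcal LF=\sum_k(\partial_kF+q)\bar g_k+\tfrac12\sum_k\partial_k^2F .$$

Differentiation gives

$$\partial_kF+q=\varpi(1+\Lambda\omega_k)-(\varpi-q)(1-\omega_k^{\gamma/2}),\qquad\tfrac12\sum_k\partial_k^2F=\Lambda\varpi\Big(1-\sum_k\omega_k^2\Big)+O(\gamma).$$

Put $\eta=\frac{25}{16}\varpi\theta_*$, so that $c\le\eta|\sigma|^2\le C$. We have $|\mathcal LF|\le C$. Since $1+\sum_k\omega_k\bar g_k=b/|\sigma|^2$, Lemma 3 yields

$$\mathcal LF+\eta P\le-4\rho+C\sum_k(1-\omega_k^{\gamma/2})|\bar g_k|+C\gamma.\tag{9}$$

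*Step 2: a corrector.* Let $\chi(t)=\sqrt{1+t^2}$ and

$$\psi_k=\eta\beta_kK^8\chi(z_k/K^4)+K^3\chi(z_k/K^2).$$

Primes on $\psi_k$ denote derivatives in $z_k$ at fixed $s$. Then $\psi_k'$ has the sign of $z_k$, and $0\le\psi_k''\le\eta\beta_k+1/K$. Also

$$|\psi_k'|\ge\eta|a_k|-C/K\ \text{ if }|z_k|\le K^2,\qquad|\psi_k'|\ge K/2\ \text{ otherwise}.\tag{10}$$

Set $h_k=-|\psi_k'||\bar m_k|+\frac12(\eta\beta_k+1/K)(1+\bar g_k)$. We claim that $K$ and $\gamma$ can be chosen so that, at every state,

$$\mathcal LF+\sum_kh_k\le-3\rho.\tag{11}$$

Suppose first that $|a|\ge R|\sigma|^2$ with $R$ large. By Lemma 2(iii) and compactness, the index with the largest $|a_k|$ has $|\bar m_k|\ge c$. By (10), the left side of (11) is at most $C-c\min(R,K)$. Fix $R$ so that (11) holds in this case for all $K\ge R$.

Suppose now that $|a|\le R|\sigma|^2$. For large $K$, (10) gives

$$\sum_kh_k\le\eta P-\frac K4\sum_{|z_k|>K^2}|\bar m_k|+\frac CK .$$

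Add this to (9). Two kinds of terms remain to be bounded.

If $|z_k|>K^2$, then $\hat\beta_k\le K^{-2}$. By Lemma 2(iii) and compactness, the positive part of $C|\bar g_k|-K|\bar m_k|/4$ tends to $0$ as $K\to\infty$, uniformly on this set. Fix $K$ so that these terms and $C/K$ total at most $\rho/2$.

If $|z_k|\le K^2$, then $\omega_k\to0$ forces $(\hat a_k,\hat\beta_k)\to0$, and hence $\bar g_k\to0$. So $(1-\omega_k^{\gamma/2})|\bar g_k|\to0$ uniformly as $\gamma\to0$. A small $\gamma$ now gives (11).

*Step 3: truncation.* With $K$ and $\gamma$ fixed, let $K_1$ bound all the $|\psi_k'|$. Define

$$\Phi=F+\tau^2\sum_k\Theta(\psi_k),\qquad\Theta(y)=\frac y{1+\tau^{7/4}y}.$$

Both $\Theta(y)$ and $y\Theta'(y)$ are at most $\tau^{-7/4}$.

The derivatives of $\ln\eta$ in $s$ are bounded, by the implicit function theorem and $A(\theta_*)\ge1/2$. At fixed $x$, the first two $s$-derivatives of $\psi_k$ are therefore $O(\psi_k)$, and $\psi_k'$ is Lipschitz in $s$. The bounds on $\Phi-s^*$ and $\delta\Phi$ follow.

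To estimate $\mathbb E\,\delta\psi_k$, first change $s$ to $s'$. By (2), this contributes $O(\tau^2\psi_k)$. Then change $x$ to $x'$, which adds $N_k$ to $z_k$. By Taylor's formula and Lemma 2, this contributes at most $h_k+o(1)$. Since $\Theta$ is concave and $0\le\Theta'\le1$,

$$\mathbb E\,\delta\Theta(\psi_k)\le\Theta'(\psi_k)h_k+o(1)\le h_k+(1-\Theta'(\psi_k))K_1|\bar m_k|+o(1).$$

Finally, $\psi_k\le C(1+|z_k|)$, so $\Theta'(\psi_k)=1-o(1)$ when $|z_k|\le\tau^{-3/2}$. With (11), this proves (8). □

#### 3.1.3 The lagging step-sizes

The positive terms in (8) come from coordinates on which $f$ is almost linear. By Lemma 2(iii), their step-sizes grow. The following potential turns this growth into a gain.

Let $M\ge4$ and $D\ge0$. For $\varphi\in\mathbb R$, $s\in\mathbb R^d$ and $y\in[-\infty,\infty)^d$, put

$$Y_k=\max\Big(\varphi,\ \max_j\big(y_j-\tfrac D2-(s_k-s_j)_+\big)\Big),\qquad w_k=Y_k-s_k+q\sum_i(s_i-s_k)_+ .$$

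A smaller $s_k$ gives a larger $w_k$. With $w_{(1)}\le\dots\le w_{(d)}$ the ordered values, define

$$U(\varphi,s,y)=\varphi+\sum_{m=1}^dM^m\big(w_{(m)}-\tfrac D2\big)_+.\tag{12}$$

This function is nondecreasing in $y$ and Lipschitz, with a constant independent of $D$. We write $\partial_{\mathbf p_j}$ for the derivative in $s$ along $\mathbf p_j$.

**Lemma 5.** *At almost every point:*

*(i) $\partial_\varphi U\ge1$;*

*(ii) $\partial_{\mathbf p_j}U\le0$, with equality if $w_j<D/2$;*

*(iii) if $w_j>D/2$ and $y_j-D/2>\varphi$, then $\partial_{\mathbf p_j}U\le-\frac M4\partial_\varphi U$.*

*Proof.* Part (i) is clear. We may assume that the $s_k$ are distinct. Move $s$ along $\mathbf p_j$ at unit speed.

- If $s_k<s_j$, then $Y_k$ is constant and the changes of the other two terms of $w_k$ cancel.
- The value $w_j$ decreases at speed at least $1$.
- If $s_k>s_j$, then $w_k<w_j$, and $w_k$ increases at speed at most $1$.

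So the derivative vanishes if $w_j<D/2$. If $w_j=w_{(m)}>D/2$, it is at most $-M^m+\sum_{1\le i<m}M^i\le-M^m/2$.

In case (iii), $Y_k>\varphi$ whenever $s_k\le s_j$. Hence $\partial_\varphi U\le1+\sum_{1\le i<m}M^i\le2M^{m-1}$. □

*Proof of Theorem 1.* By Lemma 2(iii) and compactness, we can choose $M\ge4$ such that

$$K_1|\bar m_j|-\tfrac M4\bar g_j\le\rho/d\quad\text{on the face }\hat\beta_j=0.\tag{13}$$

Take $D=\ln(1/\tau)$, a small $\varepsilon>0$ depending on $d$ and $q$, and $R=\varepsilon D/3$. Let $\tilde U$ be the mean of $U$ after adding $R$ times an independent standard logistic variable to each argument. Call this perturbation *small* if all its components are at most $\varepsilon D$ in absolute value. It is small with probability $1-O(\tau^3)$.

The logarithmic derivative of the logistic density is bounded by $1$. Therefore all second derivatives of $\tilde U$ are $O(1/R)$. More precisely, for the derivative $\partial$ in any single argument,

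$$|\partial\,\partial_{y_j}\tilde U|\le R^{-1}\partial_{y_j}\tilde U.\tag{14}$$

Our potential is $V=\tilde U(\Phi,s,y)$ with $y_j=\ln|x_j|$. The term $m=d$ of (12) shows that

$$V\ge\ln(|x|+|\sigma|)-CD.\tag{15}$$

Since $Y_k\ge\varphi$ and $|\Delta_j|\le\Omega e^{s^*}$, we also have $|\delta V|\le C(D+|\xi|+|N|+\ln(1+\Omega))$. The event $\mathcal E=\{|\xi|,|N|\le D\}$ fails with probability smaller than any power of $\tau$. Its complement thus contributes $o(\tau^2)$ to every expectation below.

*The motion of $x$.* Suppose $|z_j|\le\tau^{-1/4}$. On $\mathcal E$, both $y_j$ and $y_j'$ are at most $\Phi+D/4+C$, so they do not affect $U$ under small perturbations. Replacing both by $-\infty$ changes $\delta V$ by $O(D\tau^3)$. We make this replacement.

For the other $j$, we have $\delta y_j=\ln(1+t_j)$ with $t_j=\Delta_j/x_j=o(1)$ on $\mathcal E$. By (14), $\partial_{y_j}\tilde U$ changes by a bounded factor during the step. Taylor's formula and (14) give

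$$\delta V\le\partial_\varphi\tilde U\,\delta\Phi+\nabla_s\tilde U\cdot\delta s+\sum_j\partial_{y_j}\tilde U\Big(\delta y_j+\frac CR(\delta y_j)^2\Big)+\frac CR\big((\delta\Phi)^2+|\delta s|^2\big)+O(D\tau^3).$$

For small $\tau$, we have $\delta y_j+C(\delta y_j)^2/R\le t_j$. Lemma 2(ii) gives $\mathbb Et_j\le0$. As $R\to\infty$, we obtain from (2)

$$\mathbb E\,\delta V\le\partial_\varphi\tilde U\;\mathbb E\,\delta\Phi+\tau^2\sum_j\bar g_j\,\partial_{\mathbf p_j}\tilde U+o(\tau^2).\tag{16}$$

*The motion of $s$.* The gradient of $\tilde U$ is an average of gradients of $U$. It suffices to bound the right side of (16) with $U$ in place of $\tilde U$, at almost every small perturbation.

If $\hat\beta_j\ge\tau^\varepsilon$, then $s^*-s_j\le\varepsilon D/2$, and $y_i+s_i-2s_j\le\varepsilon D$ for all $i$. For $\varepsilon$ small enough this gives $w_j<D/2$, so $\partial_{\mathbf p_j}U=0$. If $\hat\beta_j<\tau^\varepsilon$, then $\bar g_j\ge-o(1)$ by Lemma 2. In both cases,

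$$\bar g_j\,\partial_{\mathbf p_j}U\le o(1).$$

Let $\mathcal J$ be the set of $j$ with $|z_j|>\tau^{-3/2}$ and $|\hat a_j|\ge\tau^\varepsilon$. The other indices in the sum of (8) have $\bar m_j=o(1)$. For $j\in\mathcal J$,

$$y_j-s_j>3D/2,\qquad y_j+s_j\ge2s^*-\varepsilon D.$$

Hence $y_j-s^*\ge(3/4-\varepsilon/2)D$, and Lemma 5(iii) applies. Also $\hat\beta_j\le\tau^{3/2}$, so (13) holds up to $o(1)$. By (8) and Lemma 5(i), the expression to be bounded is at most

$$\tau^2\,\partial_\varphi U\Big(-3\rho+\sum_{j\in\mathcal J}\big(K_1|\bar m_j|-\tfrac M4\bar g_j\big)\Big)+o(\tau^2)\le-2\rho\tau^2+o(\tau^2).$$

For small $\tau$, the process $V_n+n\rho\tau^2$ is therefore a supermartingale. Its increments have bounded conditional second moments. The strong law of large numbers for martingales gives $\limsup V_n/n\le-\rho\tau^2$, and (15) concludes the proof. □

### 3.2 Strongly convex functions

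We now drop both separability and the smallness of $\tau$. In this section $\tau_0=0$.

**Assumption (H).** *The function $f$ is differentiable and $(1/\kappa)$-strongly convex, and its gradient is $1$-Lipschitz. Its minimizer is $x^*$.*

**Theorem 2.** *For all $d$, $\kappa$ and $\tau>0$, there is $\lambda_1$ such that the following holds for $\lambda\ge\lambda_1$. There are $\gamma,c,C>0$, depending only on $\lambda,d,\kappa,\tau$, such that for every $f$ satisfying (H) and every initial state, $r_n=|X^n-x^*|+|\sigma^n|$ satisfies*

$$\mathbb E\,r_n^\gamma\le C\,r_0^\gamma\Big(\frac{r_0}{\min_k\sigma_k^0}\Big)^Ce^{-cn}.$$

*In particular, $\limsup\frac1n\ln r_n\le-c/\gamma$ almost surely.*

**Remark 1.** By invariance, $\lambda_1$ and the almost sure rate may be computed with the condition number of the best diagonal rescaling of $f$.

The proof has two parts. Lemmas 6 and 7 show that the step-sizes are summable. This does not exclude convergence to a wrong point. Lemmas 8 to 10 then give linear convergence to $x^*$ by induction on the dimension, using only summability and $\lambda\ge3$. All constants are uniform over the functions satisfying (H). We write

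$$v=\nabla f(x),\qquad T=\max_k\max\big(\sigma_k,\sqrt{\sigma_k|v_k|}\big).$$

#### 3.2.1 Stability

The first lemma is deterministic.

**Lemma 6.** *There are $\Gamma\ge1$ and $C$, depending only on $d$ and $\kappa$, with the following property. Let $(x_n)$ be a sequence in $\mathbb R^d$, with $\Delta_n=x_{n+1}-x_n$ and $v_n=\nabla f(x_n)$. Suppose that numbers $S_n,e_n\ge0$ satisfy, for all $n$ and $k$,*

$$f(x_n)-f(x_{n+1})=S_n^2-e_n^2,\qquad\min\big(\Gamma|\Delta_{n,k}v_{n+1,k}|,\,v_{n+1,k}^2\big)\le4S_{n+1}^2+e_n^2.\tag{17}$$

*Then, for every $\bar n$,*

$$\sum_{n\le\bar n}S_n+\sum_{n<\bar n}|\Delta_n|\le C\Big(|v_0|+\sum_{n\le\bar n}e_n\Big).$$

*Proof.* The constants below do not depend on $\Gamma$. Put

$$R_n=S_n+S_{n+1}+e_n,\qquad\eta_n=e_n+R_n/\sqrt\Gamma,\qquad B_n=\{k:|v_{n+1,k}|\le\Gamma|\Delta_{n,k}|\}.$$

For $k\in B_n$, (17) gives $|v_{n+1,k}|\le2R_n$. For $k\notin B_n$, it gives $|\Delta_{n,k}v_{n+1,k}|\le4R_n^2/\Gamma$ and $|\Delta_{n,k}|\le2R_n/\Gamma$. Strong convexity yields $|\Delta_n|^2/(2\kappa)\le S_n^2+v_{n+1}\cdot\Delta_n$. Hence $|\Delta_n|\le CR_n$.

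For a set $A$ of coordinates, let $\pi_Ax$ minimize $f$ over $x+\mathbb R^A$, and let $E_A(x)=\sqrt{f(x)-f(\pi_Ax)}$. The gradient of $E_A^2$ is $\nabla f(x)-\nabla f(\pi_Ax)$, of norm at most $\sqrt{2\kappa}\,E_A(x)$. Thus $E_A$ is Lipschitz. Also $E_A\le C\max_{k\in A}|\partial_kf|$.

Let $A\supset B_n$, and perform the step $\Delta_n$ first outside $A$, then inside $A$. The first part has length at most $CR_n/\Gamma$ and lowers $f$ by at most $CR_n^2/\Gamma$. The second part changes $f$ and $E_A^2$ by the same amount. Therefore

$$\sqrt{E_A(x_{n+1})^2+S_n^2}\le E_A(x_n)+C\eta_n.\tag{18}$$

We claim that, for every interval $[i,j)$,

$$\sum_{i\le n<j}S_n\le C\Big(\max_{i\le n\le j}S_n+\sum_{i\le n<j}\eta_n\Big).\tag{19}$$

We argue by induction on the size of $A=\bigcup_{i\le n<j}B_n$. If $A$ is empty, (18) suffices.

Otherwise, cut the interval from the left into shortest blocks whose sets $B_n$ cover $A$. The final remainder is handled by the induction hypothesis. On block $l$, let $\mu_l$ be the maximum of $S_n$ and $h_l$ the sum of $\eta_n$. Let $E_l$ be the value of $E_A$ after $l-1$ blocks. The induction hypothesis applies to a block without its last index. So the sum of $S_n$ over block $l$ is at most $C(\mu_l+h_l)$.

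Each $k\in A$ belongs to some $B_n$ of the block. Since the gradient is Lipschitz, $E_l$ is at most $C$ times the sum of $R_n$ over the block. Thus $E_1$ is bounded by the right side of (19). For any two consecutive blocks, we also get $E_l\le C(\mu_l+\mu_{l+1}+h_l)$. On the other hand, iterating (18) gives

$$\sqrt{E_{l+2}^2+\max(\mu_l,\mu_{l+1})^2}\le E_l+C(h_l+h_{l+1}).$$

These two inequalities imply $E_{l+2}\le(1-c)E_l+C(h_l+h_{l+1})$. By (18) again, $E_{l+1}$ and $\mu_l$ are at most $E_l+Ch_l$. Hence $\sum_l\mu_l\le C(E_1+\sum_lh_l)$, which proves (19).

Finally, (17) gives $\max_{n\le\bar n}S_n\le C|v_0|+\sum_{n\le\bar n}e_n$. Apply (19) to $[0,\bar n)$, and choose $\Gamma$ large enough to absorb the terms $S_n/\sqrt\Gamma$. □

**Lemma 7.** *If $\lambda$ is large enough in terms of $d,\kappa,\tau$, then $\sum_n\mathbb E|\sigma^n|\le C(|\sigma^0|+|\nabla f(X^0)|)$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Put $\Gamma'=\Gamma\ln\lambda$ and $t_k=\min(\Gamma'\sigma_k,|v_k|)$. Call an offspring *$k$-good* if its step $h$ satisfies the following conditions:

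- $h_jv_j\le0$ for all $j$, and $|h_j|\le\varepsilon\sigma_j$ for $j\ne k$;
- $|h_k|\in[t_k/2,t_k]$ if $t_k>\varepsilon\sigma_k$, and $|h_k|\le\varepsilon\sigma_k$ otherwise.

By (H), such an offspring lowers $f$ by at least $t_k|v_k|/4-\varepsilon^2|\sigma|^2$. An offspring is $k$-good with probability at least $c\exp(-C\ln^2\Gamma')$, with $c,C$ independent of $\lambda$. This exceeds $\lambda^{-1/2}$ for large $\lambda$.

Call a generation *bad* if some $k$ has no $k$-good offspring, or if some $|N_k^i|$ exceeds $\ln\lambda$. The probability of this event decays faster than any power of $\lambda$. With $C_1$ depending only on $d$, define

$$e_n=\varepsilon|\sigma^n|+C_1\sqrt{\Gamma'}\,(1+\Omega_n)T_n\mathbf 1_{\{n\text{ is bad}\}},\qquad S_n^2=f(X^n)-f(X^{n+1})+e_n^2.$$

The three quantities $|\delta f|$, $t_k|v_k|$ and $\Gamma|\Delta_k\,\partial_kf(x')|$ are always at most $d\,\Gamma'(1+\Omega)^2T^2$. For $C_1$ large, we thus have $S_n^2\ge t_k|v_k|/4$ in every generation, and (17) holds in bad generations. In the other generations $\Gamma|\Delta_k|\le\Gamma'\sigma_k'$, so (17) follows from the lower bound on $S_{n+1}^2$.

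That lower bound also gives $T_n\le|\sigma^n|+2S_n$. For large $\lambda$, it follows that $\mathbb Ee_n\le2\varepsilon\,\mathbb E(|\sigma^n|+S_n)$.

Let $Z=\sum_{n\le\bar n}\mathbb E(|\sigma^n|+S_n)$, which is finite. Lemma 6 and (3) give

$$Z\le C(|\sigma^0|+|\nabla f(X^0)|+\varepsilon Z),$$

where $C$ depends only on $d,\kappa,\tau$. Choose $\varepsilon<1/(2C)$ and let $\bar n\to\infty$. □

#### 3.2.2 Convergence speed

We use the potential (12) again, with $q=D=0$ and $M=8$:

$$V=U(s^*,s,y),\qquad y_j=\ln|v_j| .$$

Thus $V=s^*+\sum_m8^mw_{(m)}$, where $w_k=Y_k-s_k$ and

$$e^{Y_k}=\max\Big(e^{s^*},\ \max_j|v_j|\min(1,\sigma_j/\sigma_k)\Big).$$

With $r=|x-x^*|+|\sigma|$, these formulas give

$$cr\le e^V\le Cr\,(r/\min_k\sigma_k)^C,\qquad|\delta V|\le C\big(|\xi|+\ln(1+\Omega)\big).\tag{20}$$

In particular, all exponential moments of $\delta V$ are bounded. Theorem 2 will follow once we show that, uniformly in the initial state,

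$$\mathbb E\,e^{\gamma(V_n-V_0)}\le Ce^{-cn}.\tag{21}$$

Call a set of states *descending* if there is $\bar n$, independent of $f$, such that each of its states has a stopping time $1\le\nu\le\bar n$ with $\mathbb E(V_\nu-V_0)\le-1$. The stopping rule must be measurable in the state, as are all the rules below. A finite union of descending sets is descending.

**Lemma 8.** *If $\mathcal O$ is descending, there are $\gamma\in(0,1)$, $c$ and $C$ such that, from every initial state,*

$$\mathbb E\big(e^{\gamma(V_n-V_0)};\ \text{the states at times }1,\dots,n\text{ lie in }\mathcal O\big)\le Ce^{-cn}.$$

*Proof.* By (20), for $\gamma$ and then $c$ small, $\mathbb Ee^{2\gamma(V_\nu-V_0)+2c\nu}\le1$ on $\mathcal O$. Concatenate these stopping times, starting at time $1$. Stop at the first of them, $\nu'$, that exceeds $n$ or finds the state outside $\mathcal O$. Then $\mathbb Ee^{2\gamma(V_{\nu'}-V_0)+2c\nu'}\le C$.

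On the event in the statement, $n<\nu'\le n+\bar n$. The Cauchy–Schwarz inequality and (20) finish the proof. □

Define the *lag* and the *influence* of coordinate $j$ by

$$\ell_j=\ln(T/\sigma_j)\ge0,\qquad\iota_j=\sigma_j|v_j|/T^2\le1 .$$

Assumption (H) is preserved by $f\mapsto t^{-2}f(t\,\cdot)$. In the next two proofs we may therefore take $T=1$ initially.

**Lemma 9.** *Let $\lambda\ge3$. For every $\iota>0$ there is $L$ such that the states with $\iota_j\ge\iota$ and $\ell_j\ge L$ for some $j$ form a descending set.*

*Proof.* Fix $j$ and assume, by symmetry, that $v_j^0>0$. We show that, with probability bounded below, coordinate $j$ takes over the selection and its step-size grows geometrically.

For $n\ge1$, let $i_n$ minimize $e^{\tau\xi_j^{n,i}}N_j^{n,i}$ over $i$, and let $G_n$ be the gap between the two smallest values. The vectors $(\tau\xi_k^{n,i_n})_{1\le k\le d}$ are i.i.d., with mean $\alpha\mathbf e_j$ for some $\alpha$.

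As in [12], $\alpha>0$. Indeed, let $H$ be the distribution function of $Z=e^{\tau\xi}N$. After averaging over the sign of $N$, the selection weight is $\frac\lambda2\big(H(|Z|)^{\lambda-1}+(1-H(|Z|))^{\lambda-1}\big)$. For $\lambda\ge3$ it is strictly increasing in $|Z|$, hence in $\xi$.

Let $W_n$ be the sum of the first $n$ of these vectors, and fix a small $\varepsilon<\alpha/8$. For $n\ge1$, let $\mathcal H_n$ be the event

$$\max\big(|W_n-n\alpha\mathbf e_j|,\ \ln\Omega_n,\ -\ln G_n\big)\le\varepsilon n+K_0 .$$

Chernoff bounds and the boundedness of the density of $Z$ show that $\mathcal H_n$ fails with probability at most $Ce^{-c(n+K_0)}$. Fix $K_0$ so that all these events hold together with probability at least $1/2$.

Let $\mathcal H_0$ be the event that, in generation $0$, every offspring has $\tau\xi_j\in[K,K+1]$ and all its other variables in $[-1,1]$. We choose $K$, then a horizon $\bar n$, and finally $L$. The last choice ensures that $|v_j^0|>1$, and that $\sigma_j^n\le1$ up to time $\bar n$ in the estimates below.

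On $\mathcal H_0\cap\dots\cap\mathcal H_n$, with $1\le n<\bar n$, the winner of generation $n$ is $i_n$. To see this by induction, note that all candidate steps have length at most $Ce^{2\varepsilon n}$, and that all candidates are within $Ce^{3\varepsilon n}$ of $X^0$. A candidate step $h$ thus changes $f$ by $v_j^0h_j+O(e^{5\varepsilon n})$. The two smallest values of $v_j^0h_j$ differ by at least $c\,\iota\,e^{K+(\alpha-2\varepsilon)n}$. These constants do not depend on $K$ or $\bar n$, so a large $K$ proves the assertion.

Suppose that $\mathcal H_n$ holds for all $n<\bar n$. Then $s_j$ increases by at least $(\alpha-\varepsilon)\bar n-C$. By Lemma 5(iii) with $M=8$ and the continuity of $U$, increasing $s_j$ alone lowers $V$ by at least the same amount, since $y_j>s^*$ throughout.

The other $s_k$ move by at most $\varepsilon\bar n+C$. The gradient moves by at most $Ce^{3\varepsilon\bar n}\max_k\sigma_k^{\bar n}$. These changes add at most $C_d\,\varepsilon\bar n+C$ to $V$, where $C_d$ depends only on $d$. If $\varepsilon$ was chosen small enough, then $V_{\bar n}-V_0\le C-\alpha\bar n/2$.

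Stop just after the first generation at which $\mathcal H_n$ fails, or at time $\bar n$. By (20) and the Cauchy–Schwarz inequality, the failures contribute at most $C\sum_n(n+1)\mathbb P(\mathcal H_n^c)^{1/2}$ to $\mathbb E(V_\nu-V_0)$. This bound does not depend on $\bar n$. Success has probability at least $\mathbb P(\mathcal H_0)/2$. A large $\bar n$ concludes the proof. □

**Lemma 10.** *Assume (21) in all dimensions smaller than $d$. For every $L\ge0$, there are $\iota\in(0,1)$ and $L'>L$ such that the following states form a descending set: $A=\{j:\ell_j\le L\}$ is a proper subset of the coordinates, and every $j\notin A$ has $\ell_j\ge L'$ and $\iota_j\le\iota$.*

*Proof.* The set $A$ contains an index attaining $T$, so it is not empty. Run the algorithm, with the same random variables, on the restriction of $f$ to $X^0+\mathbb R^A$. This restriction satisfies (H). Let $V^A$ be the potential of this run.

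Fix $\bar n$, and let $\iota\to0$ and $L'\to\infty$. The two runs then choose the same winners up to time $\bar n$ with probability tending to $1$, uniformly. There are two reasons for this.

- While the runs agree, the fitnesses of corresponding offspring differ by $O(\iota+e^{-L'})$ in probability.
- The fitness gaps of the restricted run are bounded away from $0$ in probability. Indeed, take $k\in A$, so that $\sigma_k^0\ge e^{-L}$. The fitness of offspring $i$ is strongly convex in $N_k^i$, with modulus $(\sigma_k^{n,i})^2/\kappa$. Given the other variables, it falls in an interval of length $t$ with probability at most $C\sqrt t/\sigma_k^{n,i}$.

With probability tending to $1$, at times $0$ and $\bar n$, the step-sizes outside $A$ are also smaller than those in $A$. Moreover, the terms $|v_j|\sigma_j/\sigma_k$ with $j\notin A$ and $k\in A$, and the difference between the gradients of the two runs, are smaller than $e^{s^*}$. On this event, $s^*+\sum_{m\le|A|}8^mw_{(m)}$ is within a constant of $V^A$ at both times.

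Now let $k\notin A$, and put $W=\max_{j\notin A}|s_j^{\bar n}-s_j^0|$. On the same event,

$$e^{Y_k(\bar n)}\le e^{2W}e^{Y_k(0)}+|v^{\bar n}-v^0|+\max_j\sigma_j^{\bar n}.$$

By (20) for the restricted run, the last two terms are at most $C(1+e^{V_0^A}+e^{V_{\bar n}^A})$. Since $Y_k(0)\ge-L$ and $V_0^A\le C(L)$, we obtain

$$V_{\bar n}-V_0\le(V_{\bar n}^A-V_0^A)+C(V_{\bar n}^A-V_0^A)_++CW+C(L).$$

Here $W$ may be computed with the winners of the restricted run. Their variables outside $A$ are independent standard normal variables, so $\mathbb EW\le C\sqrt{\bar n}$. By (21), the right side has mean at most $-c\bar n+C\sqrt{\bar n}+C(L)$. Fix $\bar n$ so that this is at most $-2$.

Both sides have bounded second moments. For small $\iota$ and large $L'$, the exceptional event therefore costs at most $1$. □

*Proof of Theorem 2.* Choose $\lambda_1\ge3$ so that Lemma 7 holds in all dimensions up to $d$. We prove (21) by induction on the dimension. In dimension $1$, the hypothesis of Lemma 10 is empty.

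Put $L_0=0$. Given $L_i$, take $\iota$ and $L'$ from Lemma 10. Let $L_{i+1}$ exceed both $L'$ and the threshold of Lemma 9 for this $\iota$. Define

$$\mathcal O=\{\max_j\ell_j>L_{d+1}\}.$$

At each state of $\mathcal O$, one of the intervals $(L_i,L_{i+1}]$, $0\le i\le d$, contains no lag. Then Lemma 9 or Lemma 10 applies. So $\mathcal O$ is descending.

On the complement $\mathcal C$, the quantities $e^V$, $|\sigma|$ and $|\sigma|+|v|$ are comparable. For a start in $\mathcal C$, put

$$u_n=\mathbb E\big(e^{V_n-V_0};\ (X^n,\sigma^n)\in\mathcal C\big).$$

Lemma 7 gives $\sum_nu_n\le C$. Decompose according to the last visit to $\mathcal C$. Lemma 8 and Jensen's inequality give

$$\mathbb Ee^{\gamma(V_n-V_0)}\le C\sum_{l\le n}u_l^\gamma e^{-c(n-l)}.$$

By Hölder's inequality, the average of this bound over $1\le n\le\bar n$ is at most $C\bar n^{-\gamma}$. For a fixed large $\bar n$, there is thus a first $n\le\bar n$ with $\mathbb E(V_n-V_0)\le-1$. Hence $\mathcal C$ is descending too.

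Lemma 8, applied to the whole state space, now gives (21). The moment bound follows from (20), and the almost sure bound from the Borel–Cantelli lemma. □

### 3.3 Limits of the convergence

**Theorem 3.** *Let $\tau_0=0$, $\tau>0$ and $\lambda\ge2$, and let $f$ be any measurable function.*

*(i) For every point $x^*$, almost surely,*

$$\liminf_{n\to\infty}\frac1n\ln|X^n-x^*|\ge-\tau^2\min\big(1,2\sqrt{\ln\lambda/d}\big).$$

*(ii) The sequence $X^n$ does not converge in $L^2$.*

*(iii) If $n=\lfloor d/(40\ln\lambda)\rfloor\ge1$, then $|X^n-X^{n-1}|\ge e^{\tau\sqrt n}\min_k\sigma_k^0$ with probability at least $1-e^{-d/40}$.*

*Proof.* (i) For $t>0$, the winner satisfies $\mathbb Ee^{t(d-|N|^2)}\le\lambda e^{dt^2}$. Jensen's inequality gives $\sum_kg_k\ge-2\sqrt{d\ln\lambda}$. Also $\sum_kg_k\ge-d$. By (2) and the strong law for martingales, the stated bound holds with $\frac1d\sum_ks_k^n$ in place of $\ln|X^n-x^*|$. Finally, the event $|X^{n+1}-x^*|\le n^{-2}\max_k\sigma_k^n$ has probability at most $C\lambda/n^2$, so it occurs finitely often.

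(ii) We have $|\Delta_k|\ge\sigma_k\min_ie^{\tau\xi_k^i}|N_k^i|$. With (3), this gives $\mathbb E|X^{n+1}-X^n|^2\ge c\,\mathbb E|\sigma^n|^2\ge c|\sigma^0|^2$.

(iii) Fix one of the $\lambda^n$ possible sequences of winning indices. Along it, the coordinates are independent. With probability more than $1/20$, a given coordinate has a sum of $\xi$'s at least $\sqrt n$ and a last $|N|$ at least $1$. A union bound shows that the statement fails with probability at most $\lambda^ne^{-d/20}\le e^{-d/40}$. □

## 4 Discussion

We compare the results with earlier global convergence results, beginning with [4]. There, the step-sizes come from the gradient. The stated conclusions are convergence of $f(X^n)$ in $L^1$, with a critical step-size and a rate independent of the dimension. Algorithm (1) uses comparisons only, and a form of dimension independence remains: the population threshold of Theorem 1 is absolute.

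The other two features are lost, at least when $\tau_0=0$. In the setting of Theorem 1, the convergence exponent lies between $\tau^2/(d+\ln\lambda)$ and $2\tau^2\sqrt{\ln\lambda/d}$. By Theorem 3(ii), the exponent $\gamma$ of Theorem 2 must be less than $2$, and $\mathbb Ef(X^n)$ never tends to the minimum of a strongly convex function. Theorem 3(iii) also shows that, for fixed $\tau$ and $\lambda$ in large dimension, the run first makes a very large excursion. This agrees with the difficulties reported in [17].

The closest works on self-adaptation are [2], with one step-size in dimension one, and [13], which designs a discretized algorithm for separable functions. Here the mutations are Gaussian and log-normal, and the ratios of the step-sizes are unrestricted.

The Markov chain method [3, 20] requires scaling invariance and does not by itself give the sign of the rate. For an ES with one derandomized step-size, Gissler [9] proves that the rate is positive on quadratic functions, with a large damping and a small learning rate for the mean. He also obtains local convergence on more general functions. Lemma 3 gives the sign while the full selected step is taken. Theorem 2 is global and needs no scaling invariance.

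Linear convergence on strongly convex functions is known for the elitist $(1+1)$-ES with a success rule [1, 16]. On quadratic functions, it is also known for CMA-ES [8] and for the Hessian estimation ES [10]. These algorithms update their mutation distribution by explicit rules, whereas (1) relies on selection alone.

Several ingredients come from elsewhere. The picture of diffusing log-step-sizes of which only the leaders feel a drift is that of the Atlas model [5]. Lemma 4 follows the perturbed test function method [15]. The induction over subsystems is in the spirit of the induced chains of [7]. Lemma 6 is a nonlinear and perturbed analogue of the finite-length theorem of Güntürk and Thao for products of projections [11], and its block decomposition is borrowed from that setting. The growth of the step-size on linear functions is due to Hansen [12]. The inequality of Lemma 3 and the potential (12) appear to be new.

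## 5 Conclusions and perspectives

Mutation and selection alone can control $d$ step-sizes well enough for linear convergence from any initial state. This has been proven on separable quadratic functions with a population independent of the dimension and, without the common factor, on all smooth strongly convex functions with a large population.

Both results are asymptotic in a parameter. The constant $\lambda_0$ given by the proof is very large, and $\tau_c$ is not explicit and depends on $d$. The threshold $\lambda_1$ depends on $d$, $\kappa$ and $\tau$. The customary values $\tau^2=1/(2\sqrt d)$ and $\tau_0^2=1/(2d)$ with a small population are therefore not covered, although their ratio is.

Two directions seem natural. The first is to lower $\lambda_0$: apart from inequality (4), the proof of Theorem 1 only uses $\lambda\ge3$. The second is to prove the stability estimate of Lemma 7 for a population independent of the dimension. By Section 3.2.2, linear convergence on all smooth strongly convex functions of the given condition number would then follow for that population.
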